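# Thorough Input/Output Conformance of Modal Interface Automata Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A modal interface automaton describes a family of products, namely its complete refinements. Modal variants of **ioco** aim to establish the conformance of a whole family by a single check. We study the exact form of this goal, *thorough conformance*: every product of the implementation has the same suspension traces as some product of the specification. Our main result is that thorough conformance of finite automata is undecidable, and in fact $\Pi^0_1$-complete. This holds for one fixed specification, with one input and no internal steps, and even if each test run may continue after quiescence only once. Hence no decidable modal conformance relation is sound and complete in this sense, and no computable finite sample of products suffices. For automata without internal steps, we also characterize thorough conformance by finite tests and determine two sharp boundaries. The problem is EXPTIME-complete if quiescence is observed only at the end of a run. With unrestricted observation of quiescence, it is decidable if either automaton has bounded ambiguity, whereas linear ambiguity on both sides suffices for undecidability.

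## 1 Introduction

The **ioco** theory [17] compares a black-box implementation with a specification through *suspension traces*. These record inputs, outputs and *quiescence*, the observed absence of outputs. Modal transition systems [8] and modal interface automata [3] separate mandatory from optional transitions, so that one model stands for a family of *products*. Modal variants of **ioco** [9, 10, 11] combine the two ideas in order to test a family without examining each product.

The richest of these is **modal-irioco**, defined by Luthmann, Mennicke and Lochau [11] on Modal Interface Automata with Input Refusals (IR-MIA). It is meant to guarantee that each refinement of an implementation $i$ conforms to some refinement of a specification $s$. Three issues remain.

- The correctness theorem of [11] compares refinements by plain **ioco**, which ignores mandatory outputs. As noted there, its converse fails.
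- If products are compared by **modal-irioco** itself, so that mandatory outputs count, the family-level relation is neither sound nor complete (Lemma 2).
- It is not clear what the exact relation looks like, or whether it can be checked.

We call the exact relation *thorough conformance*. It holds if every product of $i$ is indistinguishable, by suspension traces, from some product of $s$. One would expect it to be decidable. Its branching-time counterpart, thorough refinement, is EXPTIME-complete [1], and **ioco** between finite models is PSPACE-complete [12].

We show that this expectation is wrong, and that quiescence is the reason. Our results concern finite IR-MIA without internal steps.

- Thorough conformance is characterized by finite tests. It is decidable whether a single finite product conforms (Theorem 1).
- Thorough conformance of families is $\Pi^0_1$-complete, even for a fixed specification and with only one observation of quiescence before the end of each run (Theorem 2 and Corollary 1). So no modification of **modal-irioco** is both exact and decidable, and no sampling algorithm is complete (Corollary 2).
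- Decidability returns if quiescence ends a test run (Theorem 3), or if either automaton has boundedly many runs per word (Theorem 4).

Sect. 2 fixes the model. Sect. 3 introduces thorough conformance and its tests. Sect. 4 presents the undecidability result and Sect. 5 the decidable cases. Related work and conclusions follow in Sects. 6 and 7. Appendix A summarizes the results, and Appendix B contains the proofs.

## 2 Preliminaries

Fix disjoint finite sets $I$ of inputs and $O$ of outputs. The symbol $\varphi$ signals a refused input, and $\delta$ signals quiescence. Put $A=I\cup O\cup\{\varphi\}$. Models have no internal steps unless stated otherwise.

**Definition 1 (IR-MIA [11]).** An *IR-MIA* consists of a finite set $Q$, an initial state $q_0$, a failure state $q_\Phi\ne q_0$, and must- and may-transitions
$$\longrightarrow_\Box\ \subseteq\ \longrightarrow_\Diamond\ \subseteq\ (Q\setminus\{q_\Phi\})\times(I\cup O)\times Q .$$
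Every transition into $q_\Phi$ is a must-transition labeled with an input, and it is the only transition with that source and label.

Must-transitions are *mandatory*, and the other may-transitions are *optional*. We assume that every state except $q_\Phi$ has a may-transition for every input. This loses nothing. An unspecified input can be replaced by an optional transition to a state with optional loops for all inputs and outputs, without changing the input-enabled complete refinements.

**Definition 2 (Configuration, Product).** A *configuration* of a state $q\ne q_\Phi$ is a set $M\subseteq (I\cup O)\times Q$ such that

1. the output pairs in $M$ include all mandatory outputs of $q$, and are all may-transitions of $q$;
2. for each input $a$, the $a$-pairs in $M$ are either all may-transitions of $q$ labeled $a$ or, provided that none of these is mandatory, the single pair $(a,q_\Phi)$.

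The only configuration of $q_\Phi$ is $\{(\varphi,q_\Phi)\}$. Put $b(M)=1$ if all labels in $M$ are inputs, and $b(M)=0$ otherwise.

A labeled transition system $p$ over $A$ is a *product* of the IR-MIA if there is a relation $R$ that contains the pair of initial states and has the following property. For each $(x,q)\in R$ there is a configuration $M$ of $q$ such that

- each $x\xrightarrow{\alpha}x'$ has some $(\alpha,q')\in M$ with $(x',q')\in R$, and
- each $(\alpha,q')\in M$ has some $x\xrightarrow{\alpha}x'$ with $(x',q')\in R$.

This is the refinement relation of [11], written out for input-enabled refinements without optional or internal transitions. The presentation by configurations follows acceptance specifications [15]. As usual in modal refinement, a product may resolve an option differently on different visits. We allow infinite products, but Theorem 1 shows that finite ones give the same conformance relation.

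A state of a product is *quiescent* if all its transitions are inputs.

**Definition 3 (Observation).** An *observation* of length $n$ is a word $b_0\alpha_1b_1\cdots\alpha_nb_n$ with $b_j\in\{0,1\}$ and $\alpha_j\in A$. Its *action word* is $\alpha_1\cdots\alpha_n$. Observations with the same action word are ordered bitwise.

The observation of a path has $b_j=1$ exactly if the $j$-th state of the path is quiescent. The set $\mathit{Obs}(p)$ is the downward closure of the observations of the paths that start in the initial state of $p$.

For $k\in\mathbb N\cup\{\infty\}$, let $\Omega_k$ be the set of observations in which at most $k$ of the bits $b_0,\dots,b_{n-1}$ are $1$.

Writing $\delta$ for $1$ and omitting $0$ turns $\mathit{Obs}(p)$ into the set of suspension traces of $p$, up to repetitions of $\delta$. We use both notations. The downward closure expresses that a tester need not wait for quiescence. The set $\Omega_k$ describes a tester that continues after quiescence at most $k$ times per run.

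**Definition 4 (modal-irioco [11]).** The relation $i\ \mathbf{mioco}_\Phi\ s$ holds if

1. $\mathit{Out}_\Diamond(i\ \mathbf{after}\ \sigma)\subseteq \mathit{Out}_\Diamond(s\ \mathbf{after}\ \sigma)$ for all suspension traces $\sigma$ of $s$, and
2. $\mathit{Out}_\Box(s\ \mathbf{after}\ \sigma)\subseteq \mathit{Out}_\Box(i\ \mathbf{after}\ \sigma)$ for all suspension traces $\sigma$ of $i$.

Traces and **after** refer to may-transitions, with a $\delta$-loop at each non-failure state that has no mandatory output. The set $\mathit{Out}_\Diamond$ collects the allowed outputs, and $\delta$ for those states. The set $\mathit{Out}_\Box$ collects the mandatory outputs, and $\delta$ for non-failure states without any output. We need the definition only for automata without optional inputs, where both sets contain $\varphi$ exactly at the failure state. Clause 1 alone is **ioco**.

**Lemma 1.** *For products $p$ and $r$, we have $p\ \mathbf{ioco}\ r$ iff $\mathit{Obs}(p)\subseteq\mathit{Obs}(r)$, and $p\ \mathbf{mioco}_\Phi\ r$ iff $\mathit{Obs}(p)=\mathit{Obs}(r)$.*

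## 3 Thorough Input/Output Conformance

Write $p\equiv_k r$ if $\mathit{Obs}(p)\cap\Omega_k=\mathit{Obs}(r)\cap\Omega_k$.

**Definition 5 (Thorough Conformance).** For IR-MIA $i$ and $s$, let $i\preceq_k s$ hold if for every product $p$ of $i$ there is a product $r$ of $s$ with $p\equiv_k r$. We write $\preceq$ for $\preceq_\infty$ and call it *thorough conformance*.

By Lemma 1, $i\preceq s$ says that every product of $i$ is related by **modal-irioco** to some product of $s$. This is the guarantee formulated in [11, Theorem 1], read on complete refinements. Each $\preceq_k$ is a preorder, is implied by inclusion of product sets, and becomes stronger as $k$ grows.

As an example, consider three vending machines without inputs, where $\Diamond$ marks optional and $\Box$ mandatory outputs:
$$
\begin{aligned}
P_1&=\Diamond\mathit{cup}.\Box\mathit{tea}+\Diamond\mathit{cup}.\Box\mathit{coffee},\\
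P_2&=\Diamond\mathit{cup}.(\Box\mathit{tea}+\Box\mathit{coffee}),\\
P_3&=\Box\mathit{cup}.\Box\mathit{tea}.
\end{aligned}
$$
After *cup*, **modal-irioco** pools the mandatory outputs of both branches of $P_1$. A product such as $P_3$, however, may keep only one branch.

**Lemma 2.** *The relations $\mathbf{mioco}_\Phi$ and $\preceq$ are incomparable. We have $P_1\ \mathbf{mioco}_\Phi\ P_2$ but $P_1\not\preceq P_2$, and $P_3\preceq P_1$ but not $P_3\ \mathbf{mioco}_\Phi\ P_1$.*

The proof shows that $P_3$ conforms to no refinement of $P_2$, complete or not. Thus [11, Theorem 1] does not hold as stated.

An exact criterion has to connect the presence of one behavior with the absence of others.

**Definition 6 (Test).** A *$k$-test* is a pair $(\sigma,F)$ with $\sigma\in\Omega_k$ and a finite set $F\subseteq\Omega_k$. A product $p$ *avoids* $F$ if $\mathit{Obs}(p)\cap F=\emptyset$. It *passes* the test if, in addition, $\sigma\in\mathit{Obs}(p)$. An IR-MIA *admits* the test if one of its products passes it.

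For instance, $(\mathit{cup},\{\mathit{cup}\,\mathit{coffee}\})$ is admitted by $P_1$ but not by $P_2$.

**Theorem 1 (Testing Characterization).** *For IR-MIA $i,s$ and $k\in\mathbb N\cup\{\infty\}$, the following are equivalent.*

1. *$i\preceq_k s$.*
2. *Every finite product of $i$ is $\equiv_k$-equivalent to a finite product of $s$.*
3. *Every $k$-test admitted by $i$ is admitted by $s$.*

*Moreover, it is decidable whether an IR-MIA admits a given test, and whether a given finite product is $\equiv_k$-equivalent to some product of $s$.*

Every violation therefore has a finite witness. We show next that the size of this witness has no computable bound.

## 4 Undecidability

A *run* of an IR-MIA is a finite path from the initial state in which each step $(\alpha,q')$ belongs to some configuration of its source. The IR-MIA is *$d$-ambiguous* if each action word has at most $d$ runs. It is *linearly ambiguous* if each action word of length $n\ge1$ has $O(n)$ runs.

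Fix a deterministic one-tape Turing machine $\mathcal M$ with a $\Sigma^0_1$-complete halting problem. Cell $0$ holds an end marker $\triangleright$ and is never visited. The input $w$ starts in cell $1$. The head starts there too, and for the first four steps it does not move, write or halt.

Let $\Gamma$ consist of $\triangleright$, the tape symbols, a new symbol $\dagger$, and the set $\mathit{Head}$ of pairs of a state and a tape symbol. Let $c_t(j)\in\Gamma$ be the content of cell $j$ at time $t$. We continue the computation beyond halting: a halting head turns into $\dagger$, which persists and spreads to neighboring cells other than $0$, one cell per step. There is a map $f:\Gamma^3\to\Gamma$, independent of $w$, such that the following hold.

- **(M1)** $c_t(0)=\triangleright$, and $c_{t+1}(j)=f(c_t(j-1),c_t(j),c_t(j+1))$ for $j\ge1$.
- **(M2)** $c_t(j)$ is blank if $j\ge|w|+3$ and $t\le j+2$.
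- **(M3)** If $\mathcal M$ does not halt, then $c_t(j)\in\mathit{Live}:=\Gamma\setminus\{\triangleright,\dagger\}$ for all $j\ge1$ and all $t$. Also, each $t\ge1$ has some $j\le t$ with $c_t(j)\in\mathit{Head}$.
- **(M4)** If $\mathcal M$ halts, then from some time on no head symbol occurs, and each cell $j\ge1$ eventually holds $\dagger$ forever.

For (M2) and (M3), note that up to time $t$ neither the head nor $\dagger$ gets beyond cell $\max(1,t-3)$.

The reduction works in rounds. The implementation opens one nondeterministic branch per tape cell, and all these branches perform the same actions. In each round, a branch can be asked to display the content of its cell, and a product is free to display false contents.

The branch of cell $j$ is quiescent only in rounds $j$, $j+1$ and $j+2$. A single $\delta$ in round $h$ therefore selects the three neighboring cells $h-2$, $h-1$ and $h$ for the rest of the run. The specification requires a product either to display a head forever or to exhibit a violation of (M1) in such a window.

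Let $I=\{a\}$ and $O=\{o,e\}\cup(\Gamma\times\mathbb Z_4)$. Write $\langle\gamma\rangle_j$ for the output $(\gamma,j\bmod4)$, and put $\langle\delta\rangle_j=\delta$. In both automata below, each listed state has exactly one $a$-transition, which is mandatory. The state $\bot$ has an $a$-loop and no outputs. The failure state is unreachable.

**Definition 7 (The Implementation $i_w$).** For $t\ge1$ and $0\le j\le t$, the transitions are as follows.

| State | Target of $a$ | Mandatory outputs | Optional outputs |
|---|---|---|---|
| initial | $\bot$ | $o$ to $S_1$, $C_{0,1}$ and $C_{1,1}$ | |
| $S_t$ | $S'_t$ | $e$ to $\bot$ | |
| $S'_t$ | $D_{0,t}$ | $o$ to $S_{t+1}$ and $C_{t+1,t+1}$ | |
| $C_{j,t}$, $t\le j+2$ | $C'_{j,t}$ | | |
| $C_{j,t}$, $t\ge j+3$ | $C'_{j,t}$ | $e$ to $\bot$ | |
| $C'_{j,t}$ | $D_{j,t}$ | $o$ to $C_{j,t+1}$; $e$ to $\bot$ | |
| $D_{j,t}$, $j=0$ or $t\le j+2$ | $\bot$ | $\langle c_t(j)\rangle_j$ to $\bot$ | |
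| $D_{j,t}$, otherwise | $\bot$ | | $\langle\gamma\rangle_j$ to $\bot$, for all $\gamma\in\Gamma$ |

The table unfolds a finite automaton. Put $N=|w|+3$. Let $\hat\jmath=j$ for $j<N$, and otherwise let $\hat\jmath$ be the element of $\{N,\dots,N+3\}$ congruent to $j$ modulo $4$. Replace each index $t$ of $S,S'$ by $\hat t$, and each index $(j,t)$ by the class $(\hat\jmath,\min(t-j,3))$.

By (M2), states that are identified have the same transitions after the replacement. The resulting finite IR-MIA $i_w$ is computable from $w$ and has the same tree of runs as the table. We keep using the unfolded names.

An *error pattern* is a tuple $\xi=(\theta,\gamma_1,\gamma_2,\gamma_3,\gamma)\in\mathbb Z_4\times\Gamma^3\times(\Gamma\cup\{\delta\})$ with $\gamma\ne f(\gamma_1,\gamma_2,\gamma_3)$.

**Definition 8 (The Specification $s_*$).** With $\xi$ ranging over the error patterns, the transitions are as follows.

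| State | Target of $a$ | Mandatory outputs | Optional outputs |
|---|---|---|---|
| initial | $\bot$ | $o$ to $W$ | $o$ to $\chi$ |
| $\chi$ | $\chi$ | | every output to $\chi$ |
| $W$ | $W'$ | $e$ to $\bot$ | |
| $W'$ | $\mathit{Any}(\mathit{Head})$ | | $o$ to $W$ and to $K$ |
| $K$ | $V'$ | | |
| $V$ | $V'$ | $e$ to $\bot$ | |
| $V'$ | $\mathit{Any}(\mathit{Live})$ | | $o$ to $V$ and to each $E_\xi$ |
| $E_\xi$ | $E'_\xi$ | $e$ to $\bot$ | |
| $E'_\xi$ | $\mathit{All}\{\langle\gamma_1\rangle_{\theta-1},\langle\gamma_2\rangle_\theta,\langle\gamma_3\rangle_{\theta+1}\}$ | $o$ to $Z_\xi$ | |
| $Z_\xi$ | $Z'_\xi$ | $e$ to $\bot$ | |
| $Z'_\xi$ | $\mathit{All}\{\langle\gamma\rangle_\theta\}$, or $\bot$ if $\gamma=\delta$ | $e$ to $\bot$ | |
| $\mathit{Any}(X)$ | $\bot$ | | each output in $X\times\mathbb Z_4$ to $\bot$ |
| $\mathit{All}\,Y$ | $\bot$ | each output in $Y$ to $\bot$ | |

The optional branch to $\chi$ can copy any behavior of a product of $i_w$ after the first $o$. The question is therefore whether the mandatory branch to $W$ can be resolved without adding observations.

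That branch waits in $W$, selects a window in the quiescent state $K$, watches it in $V$, and reports an error in $E_\xi$ and $Z_\xi$. Quiescence has a second role here. Dropping all optional outputs of a state makes $\delta$ observable, so wherever the implementation shows no $\delta$, some option must be taken.

**Theorem 2 (Main Theorem).** *The IR-MIA $s_*$ and $i_w$ are linearly ambiguous, and their only input is mandatory and deterministic. For every $w$:*

1. *If $\mathcal M$ does not halt on $w$, then $i_w\preceq s_*$.*
2. *If $\mathcal M$ halts on $w$, then $i_w$ has a finite product $p$ such that no product $r$ of $s_*$ satisfies $\mathit{Obs}(r)\cap\Omega_1\subseteq\mathit{Obs}(p)$. In particular, $i_w\not\preceq_1s_*$.*

Both statements remain true if products may insert internal steps, as the refinement of [11] allows (Appendix B.4).

**Corollary 1.** *For each $1\le k\le\infty$, the set $\{i\mid i\preceq_ks_*\}$ is $\Pi^0_1$-complete. No recursively enumerable relation contains $\preceq$ and is contained in $\preceq_1$.*

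So thorough conformance does not even have a sound and complete proof system with finite, checkable proofs. Testing selected products cannot replace the family-level check either.

**Corollary 2.** *No algorithm computes from each IR-MIA $i$ a finite set of finite products of $i$ such that $i\preceq s_*$ whenever each selected product is $\equiv_\infty$-equivalent to a product of $s_*$. For $i\not\preceq s_*$, the size of a smallest offending product has no bound computable from $i$.*

Exchanging the roles of the two automata gives a statement about the original **ioco**. It concerns whether a fixed product line can supply every product that a modal specification describes.

**Corollary 3.** *It is undecidable, given an IR-MIA $P$, whether for every product $p$ of $P$ there is a product $r$ of $s_*$ with $r\ \mathbf{ioco}\ p$.*

## 5 Decidability

The reduction continues after quiescence once, and it uses unbounded ambiguity in both automata. Each of these features is necessary.

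**Theorem 3 (Final Quiescence).** *Deciding $i\preceq_0s$ for IR-MIA $i,s$ is EXPTIME-complete.*

**Theorem 4 (Bounded Ambiguity).** *Given $d\geq1$ and IR-MIA $i,s$ of which at least one is $d$-ambiguous, $i\preceq s$ is decidable. For each fixed $d$ the problem is EXPTIME-complete, and it is hard already for deterministic $i$.*

Optional and refused inputs are allowed in both theorems. The ambiguity boundary has no gap: a finite automaton of unbounded ambiguity has at least linearly many runs on some infinite family of words [18].

Both theorems rest on one algorithm. An *up-set* is a finite, upward closed set of observations, and ${\uparrow}$ denotes upward closure. An IR-MIA *admits* a pair $(G,F)$ of up-sets if one of its products has an observation in $G$ and avoids $F$. The pair *separates* $i$ from $s$ if $i$ admits it and $s$ does not.

A test $(\sigma,F)$ is admitted exactly if $({\uparrow}\sigma,{\uparrow}F)$ is. A pair $(G,F)$ is admitted exactly if $(\sigma,F)$ is for some $\sigma\in G$. By Theorem 1, a separating pair therefore exists iff $i\not\preceq s$.

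**Definition 9 (Width).** For a *prefix* $x=b_0\alpha_1\cdots b_{n-1}\alpha_n$, put $F/x=\{y\mid xy\in F\}$. A family of up-sets has *width at most $m$* if, for each action word $u$, there are at most $m$ different sets $F/x$ with $F$ in the family and $x$ a prefix with action word $u$. An up-set is *flat* if membership depends only on the action word and the last bit.

Width measures how much a test must remember about past quiescence once the action word is known.

**Lemma 3.** *The existence of a separating pair of width at most $m$ is decidable in time $2^{\mathrm{poly}(m,|i|,|s|)}$. The same holds for pairs of flat up-sets.*

Here the size of an automaton includes its alphabet. Flat pairs have width at most $2$, which yields the upper bound of Theorem 3. Theorem 4 uses the following bound.

**Lemma 4.** *If $i\not\preceq s$ and one of $i,s$ is $d$-ambiguous, then some separating pair has width at most $2^{d^2}+2$.*

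## 6 Related Work

We compare with work on family-based conformance, on thorough refinement, and on the complexity of conformance checking, and then credit the techniques used.

*Family-based conformance* for modal models was developed in [9, 10, 11]. The soundness results of [10, 11] ask that each variant of $i$ be **ioco**-related to a variant of $s$. This weaker requirement does not enforce mandatory outputs, and our undecidability result does not apply to it. The variants of [10] are moreover obtained by deleting transitions, so there are finitely many. The same is true for featured transition systems with finitely many features [2]. Our results concern the refinement semantics of [3, 8, 11], under which a family can have infinitely many products.

*Thorough refinement* of modal transition systems was shown to be EXPTIME-complete by Beneš, Křetínský, Larsen and Srba [1]. Křetínský and Sickert study it for Boolean and parametric extensions [7]. These works compare products up to bisimilarity. Fahrenberg and Legay [5] construct specification theories for most other equivalences of the linear-time–branching-time spectrum, with refinement preorders that imply inclusion of implementation sets. Bujtor, Sorokin and Vogler [4] study testing preorders for disjunctive modal systems based on deadlock and divergence. We know of no earlier decidability or undecidability result for the exact comparison of modal families by suspension traces.

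*Conformance checking* for non-modal models is PSPACE-complete [12], and its relation to alternating refinement is analyzed in [6]. In that setting, quiescence can be treated as one more output after determinization. Theorems 2 and 3 show that it changes the nature of the problem once products are quantified.

Among the *techniques*, checking a computation through overlapping partial views is familiar from games and synthesis with incomplete information [13, 14]. Our problem has no distributed architecture, and the partial views arise from a single $\delta$. The saturation in Lemma 3 is the standard emptiness technique for tree automata. The EXPTIME lower bound uses Seidl's theorem on their intersection [16].

## 7 Conclusion

Thorough conformance has a finite testing characterization and is decidable for each finite product, but it is undecidable for families. Any decidable modal variant of **ioco** that is sound for it must therefore reject some correct families. For automata without internal steps, exact checking is possible if test runs end at quiescence, or if either automaton has bounded ambiguity.

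Two questions remain open. The first is whether the decidability results extend to automata with internal steps. The second concerns conjunction: is it decidable whether two IR-MIA have products with the same suspension traces?

## Appendix A: Overview of the Decision Problems

| Problem | Restriction | Result |
|---|---|---|
| $\equiv_k$-equivalence to some product of $s$ | one finite product | decidable |
| $i\preceq_0s$ | none | EXPTIME-complete |
| $i\preceq s$ | $i$ or $s$ is $d$-ambiguous | decidable; EXPTIME-complete for fixed $d$ |
| $i\preceq_ks$, $1\le k\le\infty$ | none | $\Pi^0_1$-complete, even for fixed $s$ and linearly ambiguous $i,s$ |

## Appendix B: Proofs

### B.1 Proof of Lemma 1

In a product, $\mathit{Out}_\Diamond$ and $\mathit{Out}_\Box$ coincide. After $\sigma$, they contain exactly those $y\in O\cup\{\delta,\varphi\}$ for which $\sigma y$ is a suspension trace. Hence trace inclusion implies **ioco**.

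Conversely, let $p\ \mathbf{ioco}\ r$. We show by induction on length that each trace $\sigma y$ of $p$ is a trace of $r$. By induction, $\sigma$ is a trace of $r$. If $y$ is not an input, Clause 1 applies directly.

If $y$ is an input, then $p$ reaches a non-failure state after $\sigma$, and that state shows $\delta$ or an output in $O$. By Clause 1, so does some state of $r$ after $\sigma$. This is a non-failure state, so it has a $y$-transition.

Finally, on products Clause 2 is $r\ \mathbf{ioco}\ p$. ∎

### B.2 Proof of Lemma 2

The automata $P_1$ and $P_2$ have the same suspension traces, and the same sets $\mathit{Out}_\Diamond$ and $\mathit{Out}_\Box$ after each of them. So $P_1\ \mathbf{mioco}_\Phi\ P_2$.

Now $P_3$ is a product of $P_1$. Suppose that $P_3\ \mathbf{mioco}_\Phi\ P'$ for a refinement $P'$ of $P_2$. By Clause 1, $P'$ allows *cup*. Since $P'$ refines $P_2$, *coffee* is then mandatory in some state after *cup*, which contradicts Clause 2. With Lemma 1, this gives $P_1\not\preceq P_2$.

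Every product of $P_3$ is a product of $P_1$, so $P_3\preceq P_1$. But Clause 2 fails for this pair after *cup*, again because of *coffee*. ∎

### B.3 Proof of Theorem 1

A *resolution* $\rho$ of an IR-MIA $P$ assigns to each run a configuration of its last state. Let $P_\rho$ be the tree of those runs in which every step belongs to the configuration assigned to the preceding prefix. It is a product of $P$. We use three elementary facts.

- **Locality.** Whether an observation of length at most $n$ lies in $\mathit{Obs}(P_\rho)$ depends only on the values of $\rho$ on the finitely many runs of length at most $n$.
- **Compactness.** The resolutions form a product of finite sets, which is compact. By locality, the conditions $\sigma\in\mathit{Obs}(P_\rho)$ and $\sigma\notin\mathit{Obs}(P_\rho)$ are closed.
- **Truncation.** On runs longer than $n$, we can make $\rho$ depend only on the last state and then merge these runs accordingly. This gives a finite product with the same observations up to length $n$.

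**Lemma 5.** *If $p$ is a product of $P$ and $\sigma\in\mathit{Obs}(p)$, then some resolution $\rho$ satisfies $\sigma\in\mathit{Obs}(P_\rho)\subseteq\mathit{Obs}(p)$.*

*Proof.* Fix $R$ as in Definition 2, together with a witnessing configuration for each pair in $R$. Fix a path $x_0\cdots x_n$ of $p$ whose observation is at least $\sigma$. Using the witnessing configurations, lift it to a run $q_0\cdots q_n$ with $(x_j,q_j)\in R$.

Construct $P_\rho$ from the root, labeling each node with a state of $p$ and the root with $x_0$. If a run ends in $q$ and has label $x$, let $\rho$ assign it the witnessing configuration of $(x,q)$. Label each child with a matching successor of $x$, following the fixed path along the lifted run. On the remaining runs, define $\rho$ arbitrarily.

The labeling preserves transitions, and a node is quiescent exactly if its label is. Both claims follow. ∎

**Lemma 6.** *Let $p$ be a product, and let $(r_j)$ be a nonempty family of products of $s$ with $\mathit{Obs}(r_j)\cap\Omega_0\subseteq\mathit{Obs}(p)$. Then $s$ has a product $r$ with $\mathit{Obs}(r)=\bigcup_j\mathit{Obs}(r_j)$. It is finite if the family and its members are finite.*

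*Proof.* The initial state of $r_j$ shows either $\delta$ or an output, and the initial state of $p$ shows the same symbol. So one is quiescent exactly if the other is.

After an input $a$, the product $r_j$ shows $\varphi$ if it refuses $a$, and shows $\delta$ or an output in $O$ otherwise. The product $p$ shows the same symbol after $a$. So both initial states refuse the same inputs.

Consequently, the witnessing initial configurations of all $r_j$ have the same bit and the same input pairs. Their union is a configuration with that bit. Let $r$ be the disjoint union of the $r_j$, with a fresh initial state that copies all their initial transitions. ∎

We now prove the theorem. By Lemma 5 and locality, admission of a test can be decided by inspecting finitely many partial resolutions. By truncation, every admitted test is passed by a finite product.

**(2) ⇒ (3).** A $k$-test admitted by $i$ is passed by a finite product of $i$. It is then passed by the $\equiv_k$-equivalent product of $s$.

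**(3) ⇒ (1).** Let $p$ be a product of $i$, and put $F=\Omega_k\setminus\mathit{Obs}(p)$. Let $\sigma\in\mathit{Obs}(p)\cap\Omega_k$. For every finite $F'\subseteq F$, the product $p$ passes $(\sigma,F')$. By (3) and Lemma 5, so does some $s_\rho$. By compactness, a single $s_\rho$ has the observation $\sigma$ and avoids all of $F$. Lemma 6, applied to these products for all $\sigma$, gives $r\equiv_kp$.

**(1) ⇒ (2), and decidability for finite products.** Let $p$ be finite. Then $F=\Omega_k\setminus\mathit{Obs}(p)$ and ${\uparrow}F$ are effectively regular. Take a complete deterministic automaton for ${\uparrow}F$ with initial state $z_0$, and write $z\cdot x$ for the state it reaches from $z$ on $x$. A product avoids $F$ iff none of its initial paths has its observation in ${\uparrow}F$.

Consider triples $(q,M,z)$, where $M$ is a configuration of a state $q$ of $s$. Compute the largest set $T$ of triples such that every $(q,M,z)\in T$ satisfies two conditions:

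- $z\cdot b(M)$ is not accepting;
- for each $(\alpha,q')\in M$, some triple $(q',M',z\cdot b(M)\alpha)$ lies in $T$.

Give $(q,M,z)$ an $\alpha$-transition to every such triple. Each $(q_0,M,z_0)\in T$ is then the initial state of a finite product of $s$ that avoids $F$.

If $s_\rho$ avoids $F$, then the set of triples along its paths satisfies both conditions, and so is contained in $T$. By Lemma 5, every observation of a product of $s$ avoiding $F$ is therefore an observation of one of these finite products.

If $T$ contains no initial triple, then no product of $s$ is equivalent to $p$. Otherwise, combine the finite products into $r$ by Lemma 6. Some product of $s$ is $\equiv_k$-equivalent to $p$ exactly if $r$ is, and this is an equality of regular languages. ∎

### B.4 Proof of Theorem 2

**Ambiguity.** A run of $i_w$ is determined by its action word, its first step, and the round in which it enters a cell branch, if any.

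A run of $s_*$ is determined by its action word, its first step, the round in which it enters $K$, and the round and pattern with which it enters some $E_\xi$, where these exist. After $E_\xi$, at most one further $o$ is possible. So the action word leaves only two choices for the latter round. Both automata are therefore linearly ambiguous.

**Notation.** For $t\ge1$ and $2\le h\le t$, put
$$u_t=o(ao)^{t-1},\qquad u_{h,t}=u_h\,\delta\,(ao)^{t-h}.$$
*Round $t$* begins after the $t$-th $o$. In any resolution of $i_w$, the trace $u_t$ leads exactly to $S_t$ and the states $C_{j,t}$ with $j\le t$. The quiescent states after $u_h$ are the $C_{j,h}$ with $h-2\le j\le h$. Hence $u_{h,t}$ leads exactly to $C_{h-2,t}$, $C_{h-1,t}$ and $C_{h,t}$.

**Part 1.** Suppose that $\mathcal M$ does not halt, and let $p$ be a product of $i_w$. By Lemma 5, choose a resolution of $i_w$ whose observations lie in $\mathit{Obs}(p)$.

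For $j\ge1$, the state $D_{j,t}$ is reached by exactly one run, and all its steps are mandatory. Choose $z_t(j)\in\Gamma\cup\{\delta\}$ such that the resolution shows $\langle z_t(j)\rangle_j$ there. Put $z_t(0)=\triangleright$. By Definition 7, $z_t(j)=c_t(j)$ whenever $j=0$ or $t\le j+2$.

For every $v\in\{a,\delta\}^*$, the set $\mathit{Obs}(p)$ contains the following traces, their prefixes, and everything below these:

- (a) $av$;
- (b) $u_tev$, $\ u_taaav$, and $u_taa\langle z_t(j)\rangle_jv$ for $j\le t$;
- (c) $u_{h,t}aev$, $\ u_{h,t}aaav$, and $u_{h,t}aa\langle z_t(j)\rangle_jv$ for $h-2\le j\le h$;
- (d) $u_{h,t}ev$ for $t>h$.

For (d), use the branch of cell $h-2$, which has the output $e$ from round $h+1$ on.

We resolve $s_*$, omitting the transition to $\chi$, into a product $r_0$ with $\mathit{Obs}(r_0)\subseteq\mathit{Obs}(p)$.

*Case 1: $z_t(j)=c_t(j)$ for all $t\geq1$ and $j\le t$.* At $W'$, always choose only $W$. In round $t$, let $\mathit{Any}(\mathit{Head})$ show only $\langle c_t(j)\rangle_j$, where $j\le t$ is the head position given by (M3). All observations of $r_0$ are covered by (a) and (b).

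*Case 2: otherwise.* Choose $j$ and a minimal $t$ with $z_{t+1}(j)\ne c_{t+1}(j)$. Then $j\ge1$ and $t\ge j+2$, and $z$ agrees with $c$ in all rounds up to $t$. Put $h=j+1$, so that $2\le h<t$. By (M1),
$$\xi=\bigl(j\bmod4,\ c_t(j-1),\ c_t(j),\ c_t(j+1),\ z_{t+1}(j)\bigr)$$
is an error pattern.

Let $r_0$ have a single main branch. It visits $W$ in the rounds before $h$, then $K$ in round $h$, then $V$ in the rounds strictly between $h$ and $t$, then $E_\xi$ in round $t$, and finally $Z_\xi$ in round $t+1$. In the rounds before $h$, resolve $\mathit{Any}(\mathit{Head})$ as in Case 1. In a round $t'$ with $h\le t'<t$, let $\mathit{Any}(\mathit{Live})$ show only $\langle c_{t'}(j)\rangle_j$, which (M3) permits.

The observations arising before round $h$ are covered by (a) and (b). The only quiescent state on the main branch is $K$, so those arising from round $h$ on are covered by (c) and (d). In particular, the displays required in rounds $t$ and $t+1$ occur in (c), by the choice of $\xi$.

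In both cases, obtain $r$ from $r_0$ by adding a disjoint copy of $p$, with $o$-transitions from the root of $r_0$ to all $o$-successors of the initial state of $p$. Every reachable state of $p$ has an $a$-transition and no $\varphi$-transition, so it can be related to $\chi$. Thus $r$ is a product of $s_*$.

Neither initial state is quiescent, and both have only the labels $a$ and $o$. The traces beginning with $a$ are those in (a) on both sides. The traces beginning with $o$ agree by construction and because $\mathit{Obs}(r_0)\subseteq\mathit{Obs}(p)$. Hence $\mathit{Obs}(r)=\mathit{Obs}(p)$.

**Part 2.** Suppose that $\mathcal M$ halts. Let $p_0$ be the product obtained by resolving $i_w$ so that each $D_{j,t}$ shows exactly the output $\langle c_t(j)\rangle_j$. For $y\in O\cup\{\delta\}$, the following hold.

- **(P1)** Neither $u_ta\delta$ nor $u_{h,t}a\delta$ lies in $\mathit{Obs}(p_0)$.
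- **(P2)** If $u_taay\in\mathit{Obs}(p_0)$, then $y=\langle c_t(j)\rangle_j$ for some $j\le t$.
- **(P3)** If $u_{h,t}aay\in\mathit{Obs}(p_0)$, then $y=\langle c_t(j)\rangle_j$ for some $j\in\{h-2,h-1,h\}$.

All traces mentioned here lie in $\Omega_1$. Assume that a product $r$ of $s_*$ satisfies $\mathit{Obs}(r)\cap\Omega_1\subseteq\mathit{Obs}(p_0)$. By Lemma 5, we may take $r$ to come from a resolution. We follow one of its branches, starting with the mandatory transition to $W$.

Suppose that the branch is at $W'$ in round $t$. By (P1), this node is not quiescent, so the branch can be continued to $W$ or $K$. By (P2), its child $\mathit{Any}(\mathit{Head})$ is not quiescent and shows a head symbol occurring at time $t$. By (M4), this is impossible for large $t$. So the branch enters $K$ in some round $h\ge2$. Since $K$ is quiescent, the branch exhibits $u_{h,t}$ in every round $t\ge h$ that it reaches.

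Suppose that the branch is at $V'$ in round $t$. By (P1), it can be continued to $V$ or to some $E_\xi$. By (P3), applied to its child $\mathit{Any}(\mathit{Live})$, one of $c_t(h-2)$, $c_t(h-1)$, $c_t(h)$ lies in $\mathit{Live}$. By (M4), this too is impossible for large $t$. So in some round $t$ the branch enters $E_\xi$, say with $\xi=(\theta,\gamma_1,\gamma_2,\gamma_3,\gamma)$.

By (P3), the three mandatory outputs $\langle\gamma_1\rangle_{\theta-1}$, $\langle\gamma_2\rangle_\theta$, $\langle\gamma_3\rangle_{\theta+1}$ are among the displays of cells $h-2,h-1,h$ in round $t$. A set of three consecutive residues modulo $4$ determines its middle element. Therefore $\theta\equiv h-1 \pmod 4$ and
$$(\gamma_1,\gamma_2,\gamma_3)=(c_t(h-2),c_t(h-1),c_t(h)).$$
The branch continues to $Z_\xi$ and $Z'_\xi$ by mandatory transitions. Then (P3) for round $t+1$ gives
$$\gamma=c_{t+1}(h-1)=f(\gamma_1,\gamma_2,\gamma_3).$$
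This contradicts the definition of an error pattern.

So no resolution of $s_*$ avoids $\Omega_1\setminus\mathit{Obs}(p_0)$. By compactness, there is a finite subset $F$ that no resolution avoids. By Lemma 5, no product of $s_*$ avoids $F$. Truncating $p_0$ gives a finite product $p$ of $i_w$ that avoids $F$, and this $p$ has the required property. ∎

**Internal steps.** Suppose that products may contain $\tau$-steps, with the weak refinement and the convergence assumption of [11]. From such a product of $i_w$ or $s_*$, keep only the *stable* states, which are those without $\tau$-steps. Start in a stable $\tau$-descendant of the initial state, and redirect each visible transition to all stable $\tau$-descendants of its target.

Since $i_w$ and $s_*$ have no $\tau$-steps, a $\tau$-step of the product does not change the related state. So the result is a product in the sense of Definition 2, and its suspension traces are among the original ones.

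Applying this to $r$ extends Part 2. Applying it to $p$ yields $r_0$ in Part 1. To obtain $r$ there, start $p$ in a fresh copy of the states that are $\tau$-reachable from its initial state, and give each copy the initial $o$-transition of $r_0$. None of these states was quiescent, so the suspension traces do not change. The other $o$-successors are related to $\chi$ as before.

### B.5 Proofs of Corollaries 1–3

By Theorem 1, $i\not\preceq_ks$ is witnessed by a test whose admission is decidable. So $\preceq_k$ is in $\Pi^0_1$. By Theorem 2, any relation between $\preceq$ and $\preceq_1$ contains $(i_w,s_*)$ exactly if $\mathcal M$ does not halt on $w$. This proves Corollary 1.

By Theorem 1, conformance of each finite product is decidable. A sampling algorithm as in Corollary 2 would therefore decide $i\preceq s_*$. A computable size bound would give such an algorithm, by listing all products up to that size.

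For Corollary 3, take $P=i_w$. By Lemma 1 and Theorem 2, the stated property holds exactly if $\mathcal M$ does not halt on $w$. ∎

### B.6 Proof of Lemma 3

Let $Q$ be the disjoint union of the state sets of $i$ and $s$. For up-sets $G$ and $F$, let $\mathit{Safe}(F)$ be the set of states from which some resolution has no path observation in $F$. Let $\mathit{Hit}(G,F)$ be the set of states from which some such resolution also has a path observation in $G$. By Lemma 5, $(G,F)$ separates iff $\mathit{Hit}(G,F)$ contains the initial state of $i$ but not that of $s$.

Call a configuration $M$ with bit $b=b(M)$ *$F$-safe* if $b\notin F$ and $q'\in\mathit{Safe}(F/b\alpha)$ for all $(\alpha,q')\in M$. Different subtrees of a resolution can be chosen independently. Hence:

- $q\in\mathit{Safe}(F)$ iff $q$ has an $F$-safe configuration;
- $q\in\mathit{Hit}(G,F)$ iff $q$ has an $F$-safe configuration $M$, with bit $b$, such that $b\in G$ or $q'\in\mathit{Hit}(G/b\alpha,F/b\alpha)$ for some $(\alpha,q')\in M$.

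The *type* of a tuple $(F_1,\dots,F_m)$ of up-sets consists of all sets $\mathit{Safe}(F_j)$ and $\mathit{Hit}(F_j,F_l)$, together with the relation $\{(j,l)\mid F_j\subseteq F_l\}$. There are $2^{O(m^2|Q|)}$ types.

Generate tuples from $(\emptyset,\dots,\emptyset)$ by the following step. Choose

- a generated tuple $(F^\alpha_1,\dots,F^\alpha_m)$ for each $\alpha\in A$,
- upward closed sets $N_1,\dots,N_m\subseteq\{0,1\}$, and
- indices $g(j,b,\alpha)$ with $F^\alpha_{g(j,0,\alpha)}\subseteq F^\alpha_{g(j,1,\alpha)}$.

Then put
$$F_j=N_j\cup\bigcup_{b,\alpha}b\,\alpha\,F^\alpha_{g(j,b,\alpha)} .$$
These sets are up-sets, with $F_j/b\alpha=F^\alpha_{g(j,b,\alpha)}$.

Whether the step is allowed depends only on $g$ and the types of the chosen tuples. The type of the result is computable from these data and the $N_j$. For $\mathit{Safe}$ and $\mathit{Hit}$, use the two equivalences above. For inclusion, $F_j\subseteq F_l$ holds iff $N_j\subseteq N_l$ and $F_j/b\alpha\subseteq F_l/b\alpha$ for all $b,\alpha$.

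The initial type has $\mathit{Safe}=Q$ and $\mathit{Hit}=\emptyset$ throughout. There are $2^{O(m^2|Q||A|)}$ steps on types, and each state has at most $2^{|Q||A|}$ configurations. So saturation computes the types of all generated tuples within the stated time.

The entries of a generated tuple form a family of width at most $m$, by induction on the generation. Conversely, every family $\mathcal F$ of width at most $m$ occurs among the entries of a generated tuple. We prove this by induction on the greatest length of an observation in $\mathcal F$, starting from families whose sets are all empty.

Taking $u=\epsilon$ in Definition 9 shows that $|\mathcal F|\le m$. For each $\alpha$, the family $\{F/b\alpha\mid F\in\mathcal F,\ b\in\{0,1\}\}$ has width at most $m$ and only shorter observations, so it occurs in a generated tuple. Upward closure gives $F/0\alpha\subseteq F/1\alpha$. One step therefore produces $\mathcal F$.

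It remains to search the computed types for a separating pair of entries.

For flat pairs, require $g(j,0,\alpha)=g(j,1,\alpha)$ in each step. The same argument applies, since $F$ is flat iff for each $\alpha$ the sets $F/0\alpha$ and $F/1\alpha$ are equal and flat. ∎

### B.7 Proof of Lemma 4

By Theorem 1, some pair $(G,F)$ with $G={\uparrow}\sigma$ separates $i$ from $s$. Let $n$ bound the lengths of $\sigma$ and of the observations in $F$. For a fixed action word, $G/x$ is either empty or the upward closure of one particular suffix of $\sigma$. So $G$ contributes at most $2$ to the width. We replace $F$ by an up-set $F'$ that contributes at most $2^{d^2}$.

**Case 1: $i$ is $d$-ambiguous.** Choose $i_\rho$ passing $(\sigma,F)$. Let $F'$ consist of all observations of length at most $n$ outside $\mathit{Obs}(i_\rho)$. This is an up-set that contains $F$ and is avoided by $i_\rho$. So $(G,F')$ separates.

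For a prefix $x$ with action word $u$, the set $F'/x$ is determined by $u$ and by which paths of $i_\rho$ on $u$ dominate the bits of $x$. There are at most $d$ such paths, so there are at most $2^d$ possibilities.

**Case 2: $s$ is $d$-ambiguous.** Write $\sigma=b_0\alpha_1\cdots\alpha_lb_l$. Fix one of the at most $d$ runs $\pi^*$ of $s$ on $\alpha_1\cdots\alpha_l$.

At the prefix of $\pi^*$ of length $j$, call a configuration $M$ *permitted* if $b(M)\ge b_j$ and, when $j<l$, $M$ contains the next step of $\pi^*$. At all other runs, every configuration is permitted. Then $\sigma\in\mathit{Obs}(s_\rho)$ iff, for some choice of $\pi^*$, the tree $s_\rho$ uses only permitted configurations.

Let $U$ be an up-set, $\pi$ a run, and $x$ a prefix with the same action word as $\pi$. Call $(\pi,x)$ *$U$-losing* if there is no way to choose permitted configurations, from $\pi$ downwards, such that no path starting at $\pi$ has its observation in $U/x$. The following hold.

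- **(L1)** If $(\pi,x)$ is $U$-losing and $x\le x'$, then $(\pi,x')$ is $U$-losing, because $U/x\subseteq U/x'$.
- **(L2)** $(\pi,x)$ is $U$-losing iff every permitted $M$ at $\pi$, with bit $b$, either satisfies $xb\in U$ or contains a step $(\alpha,q')$ such that $(\pi(\alpha,q'),xb\alpha)$ is $U$-losing.
- **(L3)** No pair with a run longer than $n$ is $F$-losing.

The root is $F$-losing, since $s$ does not admit $(G,F)$.

We assign a single prefix $x_\pi$ to each run $\pi$. The root gets the empty prefix. For $\pi'=\pi(\alpha,q')$, put
$$x_{\pi'}=\begin{cases}x_\pi0\alpha&\text{if }(\pi',x_\pi0\alpha)\text{ is }F\text{-losing},\\ x_\pi1\alpha&\text{otherwise.}\end{cases}$$
Let $F^*$ be the upward closure of $F\cap\{x_\pi b\mid\pi\text{ a run},\ b\in\{0,1\}\}$. Then $F^*\subseteq F$.

We claim that $(\pi,x_\pi)$ is $F^*$-losing whenever it is $F$-losing. The proof is by downward induction on the length of $\pi$, starting from (L3). Let $M$ be permitted at $\pi$, with bit $b$.

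If $x_\pi b\in F$, then $x_\pi b\in F^*$. Otherwise, by (L2), some step of $M$ gives a run $\pi'$ such that $(\pi',x_\pi b\alpha)$ is $F$-losing. By the definition of $x_{\pi'}$, we have $x_{\pi'}\le x_\pi b\alpha$, and $(\pi',x_{\pi'})$ is $F$-losing. By induction it is $F^*$-losing, and by (L1) so is $(\pi',x_\pi b\alpha)$. Now (L2) proves the claim.

In particular, the root is $F^*$-losing. Let $F'$ be the union of the sets $F^*$ over all choices of $\pi^*$. Then $s$ does not admit $(G,F')$. Since $F'\subseteq F$, the automaton $i$ still does.

Finally, $x_\pi$ is a prefix of $x_{\pi'}$ whenever $\pi$ is a prefix of $\pi'$. Hence, for $x$ with action word $u$, the set $F^*/x$ is determined by $u$ and the set of runs $\pi$ on $u$ with $x_\pi\le x$. This takes at most $d$ bits for each of at most $d$ choices of $\pi^*$. So $F'/x$ has at most $2^{d^2}$ values. ∎

### B.8 Proofs of Theorems 3 and 4

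**Upper bounds.** The flat up-sets are exactly the upward closures of finite subsets of $\Omega_0$. By Theorem 1, $i\not\preceq_0s$ therefore holds iff some flat pair separates $i$ from $s$. Flat pairs have width at most $2$, so Lemma 3 gives the upper bound of Theorem 3.

For Theorem 4, apply Lemma 3 with $m=2^{d^2}+2$, which suffices by Lemma 4.

**Lower bounds.** It is EXPTIME-hard to decide whether a nonempty list of deterministic top-down tree automata accepts a common finite tree [16]. Such an automaton has at most one rule for each state and symbol. It accepts a tree if its run finds a rule at every node.

Given such a list, let $I=\emptyset$. The outputs are $o$, $e$, the tree symbols, and the child numbers. Quiescent states now have no transitions, so $\preceq_0$ and $\preceq$ coincide.

The implementation $i$ performs two mandatory $o$-steps and reaches a state $X$. For each symbol $g$, it has an optional $g$-transition from $X$ to a state $X_g$. If $g$ has rank $l>0$, then $X_g$ has mandatory transitions labeled $1,\dots,l$ to $X$. If $g$ has rank $0$, then $X_g$ has a mandatory $e$-loop. This automaton is deterministic.

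The specification $s$ starts with a mandatory $o$ to a state $Y$ and an optional $o$ to a state $\chi$. All its other transitions are optional:

- $\chi$ has a loop for every output.
- $Y$ has an $o$-transition to the initial state of each tree automaton.
- If a state $y$ of a tree automaton has no rule for $g$, then $y$ has a $g$-transition to $\chi$.
- If it has the rule $(y,g)\mapsto(y_1,\dots,y_l)$, then $y$ has a $g$-transition to a state $(y,g)$, which has a $j$-transition to $y_j$ for $1\le j\le l$.

Suppose that all the automata accept some finite tree. Let $p$ be the product of $i$ that spells out this tree. It is never quiescent. An equivalent product of $s$ would thus have an infinite path through $Y$, following a branch of the tree in one of the automata. That path never enters $\chi$, because the tree is accepted. It therefore stops at a leaf, a contradiction. So $i\not\preceq s$.

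Conversely, suppose that there is no common tree, and let $p$ be a product of $i$. Take a resolution as in Lemma 5, and keep one symbol at each non-quiescent occurrence of $X$. This describes a possibly infinite tree, in which quiescent occurrences of $X$ are holes. By König's lemma, the tree has a hole, has an infinite branch, or is a finite tree in which one of the automata meets a missing rule.

Follow the corresponding branch in $s$ through $Y$. Use the rejecting automaton in the last case, and any automaton otherwise. If $\chi$ is entered, continue along any maximal path of the resolution.

The resulting path of $s$ is infinite or ends where the resolution is quiescent. All transitions after the first are optional, so this path is a product $r_0$ of $s$ with $\mathit{Obs}(r_0)\subseteq\mathit{Obs}(p)$. Attaching $p$ through $\chi$, as in B.4, gives a product equivalent to $p$. So $i\preceq s$.

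EXPTIME is closed under complement, so both lower bounds follow. ∎
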